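# Maximum Entropy as Minimum Description Length at Finite Sample Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feder derived the Maximum Entropy (ME) distribution as a limit of Minimum Description Length (MDL) solutions, with the alphabet fixed and the sample size growing. We determine how large the sample must be. Take $m$ letters and a closed convex constraint on $d$ averages. Encode all sequences of length $N$ that $d$ further, possibly fractional, observations would bring into exact agreement with the constraint. With no other assumption, the divergence of the MDL distribution from the ME distribution is at most $(d/N)\log(150m(N+d)/d)$. In the range $N\ge d$, $m\ge d+2$, this worst-case bound is asymptotically exact as $d$ grows, and the worst-case divergence vanishes as $N\to\infty$ if and only if $N/(d\log m)\to\infty$. For upper bounds on costs that share a cheapest letter, the further observations are unnecessary. The proof constructs a constrained ensemble whose expected histogram is exactly the ME distribution. It also gives a mixture theorem for closed nonconvex constraints on finite alphabets, convergence on countable alphabets for convex constraints of bounded entropy, and a distribution-free lower bound in Cramér's theorem.**

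## I. INTRODUCTION

### A. The Two Criteria

Both criteria turn partial knowledge of a source with alphabet $A$ into one distribution on $A$. The knowledge is that the average of a function $g:A\to\mathbb R^d$ lies in a set $C$. The source therefore belongs to
$$F=\{q:\ E_q\,g\in C\},$$
which we assume is nonempty. Logarithms are natural, $H$ is entropy, and $D$ is the Kullback–Leibler divergence.

*Maximum Entropy:* One chooses the member $p^*$ of $F$ that attains $H^*=\sup_F H$. If $A$ is finite and $F$ is any closed convex set of distributions, then $p^*$ is unique and [1]
$$E_q[-\log p^*]\le H^*\qquad\text{for all }q\in F.\tag{1}$$

*Minimum Description Length:* A distribution $q$ gives a sequence $x$ the code length $L(x;q)=-\sum_i\log q(x_i)$. Extending Rissanen's criterion [2], Feder [3] proposed that when the data are known only to lie in a finite set $S$, one should minimize $\sum_{x\in S}L(x;q)$. The minimizer is the average histogram of the members of $S$, which we denote by $\hat p(S)$.

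Feder took for $S$ the set $T_N$ of sequences of length $N$ with histogram in $F$. Using Stirling's formula he obtained $p^*$ in the limit, and he stated without proof that the result extends to countable alphabets.

Two obstacles arise when one wants to use this result. First, Stirling's formula leaves an error of order $m\log N$ in the exponent, where $m=|A|$. It is therefore uninformative when the alphabet is much larger than the sample, as it usually is for images, texts, and physical states.

Second, $T_N$ is sensitive to arithmetic. Let $g$ take the values $0,1,\sqrt2$ on three letters, and prescribe the mean $(1+\sqrt2)/4$. Whenever $T_N$ is nonempty, $\hat p(T_N)=(\frac12,\frac14,\frac14)$, which is not the ME solution. Some tolerance is therefore needed in general.

Write $n=N+d$, let $k_x(y)$ count the occurrences of the letter $y$ in $x$, and put
$$S_N=\{x\in A^N:\ k_x\le nq\ \text{ for some }q\in F\},\qquad \hat p_N=\hat p(S_N).\tag{2}$$
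Equivalently, $\sum_{i\le N}g(x_i)+d\,E_vg\in nC$ for some distribution $v$. If $g$ takes values in $[0,1]^d$, the sample averages then miss the constraint by at most $d/n$ in each coordinate.

No smaller allowance $r<d$ will do. Indeed, $d$ constraints can fix a distribution $q$ on $d+1$ letters such that every entry of $(N+r)q$ has fractional part $(r+1)/(d+1)$. The integer parts then sum to $N-1$, and no sequence qualifies.

### B. Earlier Work and the Present Result

Feder's theorem is closely related to Jaynes's concentration theorem [4] and to the conditional limit theorems of van Campenhout and Cover [5] and Csiszár [6]. The quantitative versions known to us either pay in proportion to the alphabet size or assume regularity.

- Diaconis and Freedman [7] obtain the rate $l/N$ for blocks of $l$ letters, for one statistic, under smoothness and moment conditions.
- Grünwald [8] shows that the ME code loses $\frac d2\log N+O(1)$ on $T_N$, for a fixed lattice-valued $g$.
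- Oikonomou and Grünwald [9] give explicit bounds with tolerances. One family of their bounds needs $m\ll N$. The other allows large $m$, but rests on the Berry–Esseen theorem and depends on the moments and multipliers of the particular problem.

Our main result depends on $m$, $d$, and $N$ alone and has a matching lower bound. The difficult step is to show that $S_N$ is large when no local limit theorem is available. The passage from this count to a bound on the divergence is Csiszár's argument [6].

Several other ideas lie behind the proof. That $S_N$ is nonempty is a form of the Shapley–Folkman lemma [10]. Random roundings that preserve linear constraints and leave few fractional entries appear in [11], [12]. For $d=1$ our weights come from the zero-bias transformation [13], and our exact-mean identity is a relative of Sampford's [14]. Determinantal weights are known to remove bias in regression [15]. Distribution-free lower bounds were found by Beck [16] for sums of vectors with random signs, and by Hahn and Klass [17] for one-dimensional tails, in the latter case up to a factor of two in the exponent.

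## II. THE DISTANCE BETWEEN THE TWO SOLUTIONS

### A. A Binary Example

Let $A=\{0,1\}$ and prescribe the probability $\theta$ of a 1, so that $n=N+1$. Suppose that $n\theta=k+u$, with $k$ an integer and $0<u<1$. Then $S_N$ consists of the sequences with $k$ ones.

Two things happen in this example. First, $k$ is the mode of the binomial law, so $S_N$ has probability at least $1/n$ under the source. Second, if we append a letter that equals 1 with probability $u$, the expected frequency of ones is exactly $\theta$.

For a general $g$, the most likely value of a sum need not be near its mean. Lemma 1 below shows that both facts return once the $d$ added letters are weighted by a determinant.

### B. The Main Theorem

Throughout, $N,d\ge1$ and
$$\Lambda=d\log\frac{150\,m\,n}{d}.$$
Let $U_l$ be the law of the first $l$ letters of a uniformly chosen member of $S_N$. Thus $U_1=\hat p_N$.

*Theorem 1:* Let $A$ have at most $m$ letters, and let $C$ be closed and convex.

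(a) For every $g$ and $N$,
$$nH^*-\Lambda\ \le\ \log|S_N|\ \le\ \max_{x\in S_N}L(x;p^*)\ \le\ nH^*.\tag{3}$$
Moreover, for $1\le l\le N$,
$$D(\hat p_N\|p^*)\le\frac{\Lambda}{N},\qquad D(U_l\|p^{*l})\le\frac{\Lambda}{\lfloor N/l\rfloor}.\tag{4}$$

(b) Suppose that the constraints are $E_qg_j\le c_j$ for $1\le j\le d$, and that one letter minimizes every $g_j$. Then (3) holds with Feder's set $T_n$ in place of $S_N$, and $D(\hat p(T_n)\|p^*)\le\Lambda/n$.

(c) If $m\ge d+2$ and $N\ge d$, there is a problem of the kind in (b) for which
$$D(\hat p_N\|p^*)\ge\frac{\Lambda-8d-\log(N+1)}{N+1},\qquad D(\hat p(T_n)\|p^*)\ge\frac{\Lambda-8d-\log(n+1)}{n+1}.$$

(d) If $m\ge d+2$ and $12800\le\Lambda\le N$, there is a problem with $d$ equality constraints for which
$$\|\hat p_N-p^*\|_1\ge\sqrt{\Lambda/(512N)}.$$

Every uniquely decodable code has average length at least $\log|S_N|$ on $S_N$. So (3) says that no model, memoryless or not, saves more than $\Lambda$ per sequence on average over the ME code. It also gives $U_N(B)\le e^\Lambda p^{*N}(B)$ for every set $B$ of sequences, an explicit form of entropy concentration.

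Let $N\to\infty$ with $N\ge d$ and $m\ge d+2$. Then $d=o(\Lambda)$, so by (a) and (c) the worst-case divergence tends to zero exactly when $N/(d\log m)\to\infty$. If also $d\to\infty$, the worst-case divergence equals
$$(1+o(1))\,\frac dN\log\frac{mN}{d}.$$
By Pinsker's inequality, (4) gives $\|\hat p_N-p^*\|_1\le\sqrt{2\Lambda/N}$. Part (d) shows that this order is also best possible in its range, for every $d$.

### C. An Ensemble with the Exact Histogram

The proof rests on the following theorem, which places no restriction on the alphabet.

*Theorem 2:* Let $p$ be a distribution on any measurable space, and let $g$ be $p$-integrable with mean $a\in\mathbb R^d$. There are random letters $x_1,\dots,x_n$, with joint law $W$, that have the following properties.

(i) For every outcome there is a distribution $v$ such that $\sum_{i\le N}g(x_i)+d\,E_vg=na$.

(ii) The expected histogram of $x_1,\dots,x_n$ is exactly $p$.

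(iii) $D(W\|p^n)\le d\log(150n/d)$.

(iv) The density of $(x_1,\dots,x_N)$ with respect to $p^N$ depends only on $\sum_{i\le N}g(x_i)$. For $l\le N$, the law $W_l$ of the first $l$ letters satisfies $\sup_B|W_l(B)-p^l(B)|\le ld/n$.

For $p=p^*$, part (ii) says that the ME distribution is exactly the MDL solution when sequences are weighted by $W$. Part (iv) gives the rate $l/N$ of [7] for this ensemble, assuming only that the mean exists.

Put $X=g(x)-a$, where $x$ has law $p$. We may assume that $X$ is not concentrated on a proper subspace. For if its span has dimension $d'<d$, we apply the theorem in that span and append $d-d'$ independent letters with law $p$. The bounds in (iii) and (iv) increase with $d$, and for $d'=0$ we take $W=p^n$.

We first choose coordinates, as is done for M-estimates of scatter [18]. Let $h(t)=t^2/2$ for $t\le1$ and $h(t)=t-\frac12$ for $t>1$. Since $E|MX|$ is a norm on matrices $M$, the function
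$$nE\,h(|MX|)-\log|\det M|$$
attains a minimum over invertible $M$. Replace $X$ by $MX$ for a minimizer $M$. Differentiation under the expectation is justified because $h$ is smooth to first order and Lipschitz. With $\tau(s)=\min(1,1/|s|)$, it gives the first identity below, and taking the trace gives the second:
$$nE[\tau(X)XX^{\mathsf T}]=\mathrm{Id},\qquad nE\min(|X|^2,|X|)=d.\tag{5}$$

Ties will be broken by the perturbation rule of linear programming [19]. Let $z_\varepsilon=(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$. For vectors $s$ and $Y=(Y_1,\dots,Y_d)$, put $\chi(s;Y)=1$ if $\det Y\ne0$ and the solution $u$ of
$$s+\sum_ju_jY_j=z_\varepsilon$$
lies in $[0,1]^d$ for all small $\varepsilon>0$. Otherwise put $\chi(s;Y)=0$. The solution is polynomial in $\varepsilon$, so its membership in the cube is eventually constant. If $\chi=1$, the solution at $\varepsilon=0$ also lies in the cube.

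Let $X_1,X_2,\dots$ be independent copies of $X$. Write $X_I$ for the list indexed by $I$, write $\Sigma_I$ for its sum, and let $[r]=\{1,\dots,r\}$. For $r\ge d$ define
$$\rho_r(s)=\sum_{I\subset[r],\,|I|=d}E\big[\,|\det X_I|\ \chi(s+\Sigma_{[r]\setminus I};X_I)\big].$$
This is finite, because $E|\det X_I|\le(E|X|)^d$.

*Lemma 1:* For every $s\in\mathbb R^d$,
$$\rho_r(0)-\rho_r(s)=\sum_{J\subset[r],\,|J|=d-1}E\big[\,t_J\,|\det(s,X_J)|\ \chi(\Sigma_{[r]\setminus J};s,X_J)\big].\tag{6}$$
Here, on the event $\chi=1$, the number $t_J\in[0,1]$ is determined by
$$\Sigma_{[r]\setminus J}+t_Js+\sum_{j\in J}u_jX_j=0.$$
In particular, $\rho_r$ is largest at the origin.

*Proof:* Fix $X_1,\dots,X_r$. A proper affine subspace contains $z_\varepsilon$ for only finitely many $\varepsilon$. Hence, for small $\varepsilon$, every solution of
$$ts+\sum_{j\le r}u_jX_j=z_\varepsilon\tag{7}$$
has the following property: the vectors whose coefficients are neither 0 nor 1 span $\mathbb R^d$. Take $\varepsilon$ small enough for this, and for all the indicators below to have their limiting values.

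For each $I$ with $\det X_I\neq0$, set $u_j=1$ off $I$ and solve (7) for $u_I(t)$. Let
$$\Phi(t)=\sum_I|\det X_I|\ \mathbf 1\{u_I(t)\in[0,1]^d\},\qquad0\le t\le1.$$
Then $E\Phi(0)=\rho_r(0)$ and $E\Phi(1)=\rho_r(s)$.

At most one of the $d+1$ numbers $t$ and $u_j(t)$, $j\in I$, belongs to $\{0,1\}$. So the segment $u_I(t)$ starts and ends off the boundary of the cube, and it meets that boundary only in the interior of a facet.

Suppose that it meets a facet $u_j\in\{0,1\}$, and let $J=I\setminus\{j\}$. By the spanning property $\det(s,X_J)\ne0$, and Cramer's rule gives
$$\frac{du_j}{dt}=-\frac{\det(s,X_J)}{\det(X_j,X_J)}\ne0.$$
Let $\sigma_J$ be the sign of $\det(s,X_J)$. A crossing of the facet $u_j=1$ changes $\Phi$ by $\sigma_J\det(X_j,X_J)$. A crossing of the facet $u_j=0$ changes it by the negative of this amount. Therefore
$$\Phi(1)-\Phi(0)=\sum_J\sum_{j\notin J}\sigma_J\det(X_j,X_J)\Big[\chi(\Sigma_{[r]\setminus J};s,X_J)-\chi(\Sigma_{[r]\setminus(J\cup\{j\})};s,X_J)\Big].$$
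Pairs with $\det(X_j,X_J)=0$ contribute nothing, and every term is integrable.

The second indicator does not involve $X_j$. Since the determinant is linear in $X_j$ and $EX_j=0$, those terms have mean zero.

The first indicator is the same for all $j\notin J$. When it equals 1,
$$\sum_{j\notin J}\det(X_j,X_J)=\det(\Sigma_{[r]\setminus J},X_J)=-t_J\det(s,X_J).$$
Taking expectations gives (6). Q.E.D.

*Lemma 2:* In the coordinates (5), $Z=\rho_n(0)$ satisfies $Z\ge13^{-d}$.

*Proof:* Let $Y_1,\dots,Y_d$ be further copies of $X$, and let $V_1,\dots,V_d$ be uniform on $[0,1]$, all independent. By a change of variables, $s\mapsto\rho_n(-s)$ is a density of the measure
$$B\mapsto\binom ndE\Big[(\det Y)^2\ \mathbf 1\Big\{\Sigma_{[N]}+\sum_jV_jY_j\in B\Big\}\Big].$$
Restrict the expectation to the event that $|X_i|\le1$ for all $i\le N$ and $V_j\le\tau(Y_j)$ for all $j$. By Lemma 1, the restricted measure $\nu$ has density at most $Z$.

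By (5), $P(|X|\le1)\ge N/n$. By (5) and the Cauchy–Binet formula, $E[(\det Y)^2\prod_j\tau(Y_j)]=d!/n^d$. Hence the mass of $\nu$ is at least
$$\binom nd\frac{d!}{n^d}\Big(\frac Nn\Big)^N=\frac{n!\,N^N}{N!\,n^n}\ge e^{-d},$$
because $k!\,e^k/k^k$ increases with $k$.

After normalization, $\nu$ is the law of a sum of two independent vectors. We bound the trace of the covariance of each.

The first is a sum of $N$ copies of $X$ conditioned on $|X|\le1$. By (5), its trace is at most $N\,(d/n)/(N/n)=d$.

The second is $\sum_jV_j'f(Y_j)$. Here $f(y)=\tau(y)y$ has norm at most 1, the $V_j'$ are independent and uniform on $[0,1]$, and $Y$ has law $(\det Y)^2\,d\mu^d/d!$, where $\mu$ is $n\tau$ times the law of $X$. By (5), $Y$ is the determinantal process with projection kernel $y\cdot y'$. Its one-point and two-point intensities are $|y|^2$ and $|y|^2|y'|^2-(y\cdot y')^2$ [20]. Thus
$$\operatorname{tr}\operatorname{Cov}\sum_jf(Y_j)=\int|f(y)|^2|y|^2\,d\mu-\Big|\int f(y)\otimes y\otimes y\,d\mu\Big|^2\le d.$$
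Conditioning on $Y$ shows that the second vector has trace at most $d/4+d/12$.

The total trace is at most $4d/3$. So the normalized measure has differential entropy at most $\frac d2\log(8\pi e/3)$. Its density is at most $e^dZ$, so this entropy is at least $-\log(e^dZ)$. Finally, $e\sqrt{8\pi e/3}<13$. Q.E.D.

*Proof of Theorem 2:* For letters $x_1,\dots,x_N,y_1,\dots,y_d$, let $X_i$ and $Y_j$ denote their centered vectors. Draw these letters with density
$$\frac1Z\binom nd\,|\det Y|\ \chi(\Sigma_{[N]};Y)\tag{8}$$
with respect to $p^n$. Let $u\in[0,1]^d$ solve $\Sigma_{[N]}+\sum_ju_jY_j=0$.

Toss conditionally independent coins $\xi_j$ with $P(\xi_j=1)=u_j$. If $\xi_j=1$, put $x_{N+j}=y_j$. Otherwise draw $x_{N+j}$ afresh from $p$. This defines $W$.

(i) Take $v=\frac1d\sum_j\big[u_j\delta_{y_j}+(1-u_j)p\big]$.

(ii) Let $\varphi\ge0$ be integrable. Since $N\binom nd=n\binom{n-1}d$,
$$E\sum_{i\le N}\varphi(x_i)=\frac nZ\,E_p\big[\varphi\,\rho_{n-1}(X)\big].$$
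Since $d\binom nd=n\binom{n-1}{d-1}$, Lemma 1 with $r=n-1$ gives
$$E\sum_ju_j\varphi(y_j)=\frac nZ\,E_p\big[\varphi\,(\rho_{n-1}(0)-\rho_{n-1}(X))\big].$$
Adding these,
$$E\Big[\sum_{i\le N}\varphi(x_i)+\sum_ju_j\varphi(y_j)\Big]=\frac{n\rho_{n-1}(0)}{\rho_n(0)}\,E_p\varphi.\tag{9}$$
The choice $\varphi=1$ shows that the factor on the right is $N+E\sum_ju_j$, which is at most $n$. The fresh letters contribute $(d-E\sum_ju_j)E_p\varphi$. Hence $E\sum_{i\le n}\varphi(x_i)=nE_p\varphi$.

(iii) We compare the law of $(x,y,\xi)$ with a reference law. Under the reference law, $x$ has law $p^n$ and the coins are fair. If $\xi_j=1$ then $y_j=x_{N+j}$. If $\xi_j=0$ then $y_j$ is drawn independently from $|X|\,dp/E_p|X|$. The likelihood ratio is
$$\frac{2^d}Z\binom nd|\det Y|\ \chi\ \prod_{\xi_j=1}u_j\ \prod_{\xi_j=0}\frac{(1-u_j)E_p|X|}{|Y_j|}.$$
By (5) and the Cauchy–Schwarz inequality,
$$(E_p|X|)^2\le E_p[\tau|X|^2]\,E_p[1/\tau]\le\tfrac dn\big(1+\tfrac dn\big)\le2.$$
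Hadamard's inequality and Lemma 2 therefore bound the ratio by
$$(26\sqrt2)^d\,(en/d)^d\prod_j\max(1,u_j|Y_j|).$$

Now use $\log t\le t/e$, and apply (9) with $\varphi=|X|\mathbf 1\{|X|>1\}$. This gives
$$E\sum_j\log\max(1,u_j|Y_j|)\le\frac ne\,E_p\big[|X|;\ |X|>1\big]\le\frac de.$$
Divergence does not increase on passing to the marginal of $x$. Since $26\sqrt2\,e^{1+1/e}<150$, part (iii) follows.

(iv) The first assertion follows by integrating the $y_j$ out of (8).

The computation of (9), with $\varphi=1$ and without division by $Z$, shows that $\rho_{r-1}(0)\le\rho_r(0)$ for every $r>d$. Put $\gamma=\binom{n-l}d/\binom nd$. The density of $W_l$ with respect to $p^l$ is
$$\frac{\rho_{n-l}(\Sigma_{[l]})}{\gamma\,\rho_n(0)}\le\frac1\gamma.$$
The distance in (iv) is therefore at most $1-\gamma$. This is the probability that a random $d$-subset of $[n]$ meets $[l]$, so it is at most $ld/n$. Q.E.D.

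### D. Proof of the Main Theorem

We first record a count that holds for any $C$ and any finite or countable alphabet. Let $p\in F$ have finite entropy, and apply Theorem 2.

By (i), the first $N$ letters form a member of $S_N$. By (ii), $H(W)=nH(p)-D(W\|p^n)$. Let $\bar v$ be the average law of the last $d$ letters. Subadditivity and concavity of entropy give $H(W)\le\log|S_N|+dH(\bar v)$. Hence
$$\log|S_N|\ge nH(p)-dH(\bar v)-d\log\frac{150n}d,\qquad \bar v\le\frac nd\,p,\tag{10}$$
where the bound on $\bar v$ comes from (ii).

*Part (a):* The first inequality in (3) is (10) with $p=p^*$ and $H(\bar v)\le\log m$. The second holds because $p^{*N}(S_N)\le1$. For the third, $k_x\le nq$ and (1) give
$$L(x;p^*)\le nE_q[-\log p^*]\le nH^*.$$
It follows that
$$D(U_N\|p^{*N})=E_{U_N}L(x;p^*)-\log|S_N|\le\Lambda.$$
Divergence from a product law is superadditive over disjoint blocks, and $U_N$ is exchangeable. This proves (4).

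*Part (b):* Appending $d$ copies of the cheapest letter maps $S_N$ injectively into $T_n$. By (1), $L(x;p^*)\le nH^*$ on $T_n$. The rest is as in (a).

For the two lower bounds, put $b=\lfloor(m-2)/d\rfloor$, so that $m\le3db$. The alphabet consists of $0$, $1$, and $d$ groups $G_1,\dots,G_d$ of $b$ letters each.

*Part (c):* Fix $0<\alpha<1$ and impose
$$q(1)+q(G_j)/\alpha\le1/n,\qquad1\le j\le d.$$
The letter 0 costs nothing, and $q(0)\ge N/n$ on $F$. Both $S_N$ and $T_n$ consist of the binary sequences with at most one 1. Hence $\hat p_N(1)=1/(N+1)$.

By (1), $p^*$ is positive on every letter. All the constraints are tight at $p^*$, since otherwise moving mass from 0 to some $G_j$ would raise the entropy. So $p^*$ has a common value $\beta\le1/(nb)$ on the grouped letters.

Add $\varepsilon$ to $p^*(1)$, remove $\alpha\varepsilon$ evenly from each group, and balance the total at the letter 0. This stays in $F$ for small $\varepsilon$ of either sign. Stationarity of the entropy gives
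$$\log\frac{p^*(0)}{p^*(1)}=\alpha d\log\frac{p^*(0)}\beta\ge\alpha d\log(bN).$$
Since $D(\hat p_N\|p^*)\ge-\hat p_N(1)\log p^*(1)-H(\hat p_N)$, we obtain
$$(N+1)\,D(\hat p_N\|p^*)\ge\alpha d\log(bN)-\log(N+1)-1.$$
The same holds for $\hat p(T_n)$ with $n+1$ in place of $N+1$.

As $N\ge d$, we have $d\log(bN)\ge\Lambda-d\log900$. Since $1+\log900<8$, a value of $\alpha$ close to 1 proves (c).

*Part (d):* Put $\ell=\log(bn)$. The hypotheses imply
$$d\le N,\qquad \Lambda\le2d\ell,\qquad 6400\le d\ell\le N.$$
Let $R^2=8n\ell/d$, and impose
$$q(0)-q(1)=Rd\,q(G_j),\qquad1\le j\le d.$$
If the groups have total mass $t$, then $q(0)$ and $q(1)$ equal $(1-t\pm Rt)/2$. The greatest entropy at this $t$ is the concave function
$$\eta(t)=-q(0)\log q(0)-q(1)\log q(1)+t\log\frac{db}t.$$
The standard quadratic bound on the binary entropy gives
$$\eta(t)\le\log2-\frac{R^2t^2}2+t\log\frac{edb}t.$$

We first locate $p^*$. At $t_0=d/(16n)$ we have $Rt_0=\sqrt{d\ell/(32n)}$ and $q(1)\ge\frac13$. Therefore
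$$\eta'(t_0)=-\frac R2\log\frac{q(0)}{q(1)}+\frac12\log\big(q(0)q(1)\big)+\log\frac{db}{t_0}\ \ge\ -\frac{3\ell}4-\log3+\ell+\log16>0.$$
It follows that $p^*(0)-p^*(1)\ge\sqrt{d\ell/(32n)}$.

We next locate $\hat p_N$. A member of $S_N$ that contains a grouped letter requires $t\ge d/n$. For such $t$,
$$n\eta(t)\le n\log2-d(3\ell-1).$$
The upper bounds in (3) use only (1), so they apply to the closed convex subset $\{t\ge d/n\}$ of $F$. Thus there are at most $2^Ne^{-2d\ell}\le2^N/n^2$ such sequences.

Let $w=k_x(0)-k_x(1)$. Every binary sequence with $0\le w\le Rd$ belongs to $S_N$, as is seen by taking $t=w/(nR)$. By Chebyshev's inequality there are at least $2^N/4$ of these. The sum of $|w|$ over all binary sequences is at most $2^N\sqrt N$.

So the mean of $w$ over $S_N$ is at most $4\sqrt N+4N/n^2\le5\sqrt N$. This gives
$$\hat p_N(0)-\hat p_N(1)\le\frac5{\sqrt N}\le\frac12\sqrt{\frac{d\ell}{32n}}.$$
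Consequently $\|\hat p_N-p^*\|_1\ge\sqrt{d\ell/(128n)}\ge\sqrt{\Lambda/(512N)}$. Q.E.D.

### E. Several Maxima, Infinite Alphabets, and Priors

When $C$ is not convex, the entropy may have several maxima. The MDL distribution is then close to a mixture of ME distributions whose average entropy is nearly maximal. Let $p_a$ denote the ME distribution with mean $a$.

*Theorem 3:* Let $A$ have $m$ letters, let $C$ be any closed set, and put $\Gamma=(2d+2)\log(mn)+3$. Then
$$nH^*-\Lambda\le\log|S_N|\le nH^*+\Gamma.$$
Moreover, there is a distribution $\pi$ on the attainable means in $C$ such that
$$H^*-E_\pi H(p_a)\le\frac{\Lambda+\Gamma}n,\qquad\|\hat p_N-E_\pi p_a\|_1\le\sqrt{\frac{2(\Lambda+\Gamma)}N}+\frac6n.$$

*Proof:* Each $p_a$ is a limit of distributions of the form $q'=\exp(\lambda_0+\lambda\cdot g)$ [1]. Choose one with $p_a\le e^{1/n}q'$. Let $M=\lceil n\log(mn)\rceil$, and round each $q'(y)$ up to the grid $\{e^{-j/n}:0\le j\le M\}$. The rounded values sum to at most $e^{1/n}+1/n\le e^{2/n}$. Normalizing them gives a distribution $Q\ge e^{-3/n}p_a$. In particular $\|Q-p_a\|_1\le6/n$.

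The distribution $Q$ is determined by which of the $mM$ inequalities $\lambda_0+\lambda\cdot g(y)\le-j/n$ hold. A slight decrease of $\lambda_0$ preserves this pattern and places $(\lambda_0,\lambda)$ in an open cell of an arrangement of $mM$ hyperplanes in $\mathbb R^{d+1}$. So at most $(mM+1)^{d+1}\le(mn)^{2d+2}$ distributions $Q$ occur.

For each $x\in S_N$ choose $q\in F$ with $k_x\le nq$. Let $a_x$ be its mean, and let $Q_x$ be the corresponding $Q$. By (1),
$$L(x;Q_x)\le nH(p_{a_x})+3.$$
Let $x$ be uniform on $S_N$, let $\pi$ be the law of $a_x$, and put $S^Q=\{x:Q_x=Q\}$. Then $\log|S^Q|\le NH(\hat p(S^Q))$. Also $E\log|S^{Q_x}|$ equals $\log|S_N|$ minus the entropy of the label $Q_x$. Hence
$$0\le N\,E\,D\big(\hat p(S^{Q_x})\,\|\,Q_x\big)\le nE_\pi H(p_a)+\Gamma-\log|S_N|.$$
Now $E_\pi H(p_a)\le H^*$, and $\log|S_N|\ge nH^*-\Lambda$ by (10). These give the counting bounds and the entropy bound. Pinsker's inequality and convexity of the norm give the last bound. Q.E.D.

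The next theorem supplies the extension announced in [3], for the sets (2) and convex constraints. We use the following result of Topsøe [21]. If $A$ is countable, $F$ is convex, and $H^*<\infty$, then there is a unique distribution $p^*$ satisfying (1). It is the ME distribution whenever the supremum is attained.

*Theorem 4:* Let $A$ be countable, let $C$ be convex, and suppose that $H^*<\infty$. Then every $S_N$ is finite and nonempty, and
$$\tfrac1N\log|S_N|\to H^*,\qquad D(\hat p_N\|p^*)\to0.$$
If the supremum is attained and $\sum_yp^*(y)^{1-\gamma}<\infty$ for some $\gamma\in(0,1)$, then $D(\hat p_N\|p^*)=O((\log N)/N)$.

*Proof:* As in Theorem 1(a),
$$\log|S_N|\le nH^*,\qquad ND(\hat p_N\|p^*)\le nH^*-\log|S_N|.$$
Fix $p\in F$ and apply (10). For every $t>0$,
$$dH(\bar v)\le d\,E_{\bar v}[-\log p]\le dt+nE_p(-\log p-t)^+.$$
Let $N\to\infty$ and then $t\to\infty$. This gives $\liminf\frac1N\log|S_N|\ge H(p)$. Taking the supremum over $p$ proves both limits.

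For the rate, take $p=p^*$. Jensen's inequality gives
$$E_{\bar v}[-\log p^*]\le\frac1\gamma\log\Big(\frac nd\sum_yp^*(y)^{1-\gamma}\Big).$$
Q.E.D.

Finally, counting may be replaced by an arbitrary prior. This gives a lower bound in Cramér's theorem whose prefactor does not depend on the distribution.

*Theorem 5:* Let $X_1,\dots,X_N$ be independent with any common law $Q$ on $\mathbb R^d$. Let $K$ be the closed convex hull of the support of $Q$, and let $I(a)=\inf\{D(p\|Q):p\text{ has mean }a\}$. Then, for every $a$,
$$P\Big(\sum_{i\le N}X_i\in na-dK\Big)\ \ge\ \Big(\frac d{150\,n}\Big)^d e^{-nI(a)}.$$
For every $N$ and $d$, the statement is false with 1 in place of 150.

*Proof:* Let $p$ have mean $a$ and finite divergence from $Q$. Apply Theorem 2 on the support of $Q$. By (i), the event has $W$-probability 1. Its probability under $Q^n$ is therefore at least $e^{-D(W\|Q^n)}$. By (ii),
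$$D(W\|Q^n)=D(W\|p^n)+nD(p\|Q),$$
and (iii) gives the inequality.

For the last claim, give each of the $d$ coordinate unit vectors probability $\kappa<1/d$, and give the rest to the origin. Let $a=(\alpha/n,\dots,\alpha/n)$ with $0<\alpha<1$. The event then has probability $(1-d\kappa)^N$. As $\alpha\to1$ and then $\kappa\to1/d$, its ratio to $e^{-nI(a)}$ tends to $(N/n)^N(d/n)^d$. Q.E.D.

## III. CONCLUSION

The derivation of ME from MDL does not require a sample that is large compared with the alphabet. For closed convex constraints, with the least allowance that always leaves something to encode, the two methods agree once $N$ is large compared with $d\log m$. The examples show that this cannot be improved when $N\ge d$ and $m\ge d+2$. For instance, a state made of $s$ bits and subject to $d$ constraints needs a sample size of order $ds$, although there are $2^s$ states.

The constant 150 is not optimized. We do not know whether the example in the proof of Theorem 5 is extremal, that is, whether the best prefactor there is exactly $(N/n)^N(d/n)^d$. We also leave open the case of constraints that involve neighboring letters. The proof of Lemma 1 uses that each summand has mean zero given all the others, and a Markov source does not have this property.
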